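\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spr}{spr}

\title{A product of $k\times k$ random sign matrices reaches rank one after $2^{k^2}k^{-k/2}e^{O(k)}$ factors.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be independent $k\times k$ real matrices with i.i.d.\ entries of law $\mu$, and let $T_r$ be the first $n$ for which $X_1X_2\cdots X_n$ has rank at most $r$. Suppose that $\mu$ has finitely many atoms, the largest of mass $p\in(0,1)$. We show that $\log T_r=k(k-r)\log(1/p)+o(k^2)$ for all $1\le r<k$, with probability tending to $1$ as $k\to\infty$. For Rademacher entries and $r=1$ we find the next term:
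$$\log T_1=k^2\log2-\tfrac12k\log k+O(k).$$
In particular a product of sign matrices reaches rank one long before any of its factors has rank one.
\end{abstract}

\section*{\normalfont\hfil Introduction and results\hfil}

Long products of independent random matrices have been studied since the work of Furstenberg and Kesten \cite{FK}. The factors are usually taken to be invertible; see \cite{Pe} for limit theorems in fixed dimension that allow singular ones. Lakshminarayan \cite{La} noticed, and Forrester \cite{Fo} proved, that a long product of real Gaussian matrices is likely to have real spectrum. Reddy \cite{Re} reached the same conclusion for every entry distribution with an atom. His reason is that sooner or later some factor has rank at most one, and from then on so does the product. This argument suggests the following question.

\begin{question}
Let $X_1,X_2,\dots$ be independent $k\times k$ matrices with i.i.d.\ entries of law $\mu$. Put $A_n=X_1X_2\cdots X_n$ and
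$$T_r=\min\{n:\rank A_n\le r\}.$$
How large is $T_r$? Does the product have to wait for a single factor of low rank?
\end{question}

The time $T_{k-1}$ is the waiting time for a singular factor, so it is governed by the singularity probability; see \cite{KKS,BVW,Ti,HSW}. For one Bernoulli matrix, the exponential rate for a fixed or slowly growing corank is found in \cite{JSS,SW}. Bounds of the form $e^{-cks}$ for corank $s$ are proved in \cite{Ru,HKSS,Po}. Such estimates do not determine $T_r$, because a product might lose its rank a little at a time, through factors that are far apart. This does happen modulo a prime, where the corank of a product was studied by Nguyen and Van Peski \cite{NV}. For instance, a uniform matrix over $\FF_q$ kills a given nonzero vector with probability $q^{-k}$, so a product of such matrices vanishes after at most $kq^k$ factors on average. Over the reals, the results quoted place $T_1$ between $e^{ck}$ and $e^{Ck^2}$, and we know of no better bounds in the literature.

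\begin{theorem}\label{first}
Let $\mu$ be a probability measure on $\mathbb R$ with finitely many atoms, the largest of mass $p\in(0,1)$. Then for every $\varepsilon>0$,
$$\lim_{k\to\infty}\PP\Big(\big|\log T_r-k(k-r)\log\tfrac1p\big|\le\varepsilon k^2\text{ for all }1\le r<k\Big)=1.$$
\end{theorem}

The non-atomic part of $\mu$ is arbitrary. Since $\rank A_n\le r$ exactly when $T_r\le n$, the theorem gives the limiting profile of the rank.

\begin{corollary}
For such $\mu$, fixed $\alpha>0$ and $n=\lfloor p^{-\alpha k^2}\rfloor$, we have $k^{-1}\rank A_n\to\max(1-\alpha,0)$ in probability.
\end{corollary}

Thus the argument of \cite{Re} predicts the correct leading term. It does not always describe how the rank is lost. Take Rademacher entries, that is, uniform signs $\pm1$. The first factor of rank one arrives after $2^{(k-1)^2}$ steps on average. The product gets there sooner by a superexponential factor.

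\begin{theorem}\label{second}
For Rademacher entries there is a constant $C$ such that
$$\lim_{k\to\infty}\PP\Big(\big|\log T_1-k^2\log2+\tfrac12k\log k\big|\le Ck\Big)=1.$$
The same holds for $T_0$, the first time the product is zero, as $k\to\infty$ through even values.
\end{theorem}

For odd $k$ all entries of $A_n$ are odd, so $T_0=\infty$. We do not determine the term of order $k$, and we do not treat measures with infinitely many atoms.

The proof of Theorem \ref{first} rests on the fact that in characteristic zero, losses of rank at distant times are very unlikely to add up. Polynomially many invertible factors put any two subspaces in general position, so only short products need to be examined. The factor $k^{k/2}$ in Theorem \ref{second} counts perfect matchings: two consecutive factors, each of rank about $k/2$, can cancel in pairs. Most of the work is to show that no other arrangement does better by more than $e^{O(k)}$. Borrowed arguments are credited where they are used.

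\section*{\normalfont\hfil Proof of Theorem \ref{first}\hfil}

Throughout, $k$ is large, constants may depend on $\mu$, and $X$ is a copy of $X_1$.

If all entries in $k-r+1$ rows of $X$ equal the heaviest atom, then $\rank X\le r$. As in \cite{Re}, this gives $\PP(T_r>n)\le(1-p^{k(k-r+1)})^n$, which proves the upper bound on $T_r$.

For the lower bound we simplify $\mu$. Condition on the positions and values of the entries that are atoms. A nonzero polynomial in the remaining entries is almost surely nonzero, so substituting other values for them cannot increase any $\rank A_n$. Substitute independent uniform elements of a large finite set that contains no atom. The new law has finite support $S$ and the same $p$. By the Nullstellensatz, the ring $\QQ[S,(x-y)^{-1}:x\ne y\in S]$ has a homomorphism into a number field $\KK$. It is injective on $S$ and does not increase ranks. After scaling, we may therefore assume that \emph{$\mu$ has finite support $S$, consisting of algebraic integers of $\KK$}. To reduce modulo $q$ will mean to reduce modulo a prime ideal of prime norm $q$. By the prime ideal theorem, such a $q$ exists in $[x,2x]$ for all large $x$.

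\begin{proposition}\label{long}
There is $m=m(k)\le k^{O(1)}$ such that for $0\le r<k$ and $n\le e^{k^{5/2}}$,
$$\PP(T_r\le n)\le n\,\PP(T_r\le m)+e^{-k^2}.$$
\end{proposition}

Call a product of at most $m+2$ independent copies of $X$ \emph{short}. The empty product is allowed.

\begin{proposition}\label{short}
Let $G$ be a short product. Uniformly in its length and in $s$,
\begin{enumerate}
\item[(a)] $\PP(\dim\ker G\ge s)\le p^{sk-o(k^2)}$;
\item[(b)] $\PP(\dim(V\cap\ker G)\ge s)\le p^{0.9sk}$ for every subspace $V\subset\KK^k$ with $\dim V\le k/2$.
\end{enumerate}
\end{proposition}

Take $n=\lfloor p^{-k(k-r)}e^{-\varepsilon k^2}\rfloor$ in Proposition \ref{long}, apply Proposition \ref{short}(a), and sum over $r$. This gives the lower bound in Theorem \ref{first}, so it remains to prove the two propositions.

We quote two results. By Bourgain, Vu and Wood \cite[Corollary 3.3]{BVW}, a matrix with i.i.d.\ entries of fixed finite support in $\mathbb C$ and largest atom $p$ satisfies
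\begin{equation}\label{bvw}
\PP(\det X=0)\le(\sqrt p+o(1))^k.
\end{equation}
By Halasi \cite{Hs} (see also \cite[Theorem 1.2]{Eb}), for $q$ prime, $\mathrm{SL}_k(\FF_q)$ has diameter at most $(k\log q)^{O(1)}$ with respect to any generating set that contains a transvection.

\begin{lemma}\label{forget}
There is $g\le k^{O(1)}$ such that for all $k\times k$ matrices $B,B'$ over $\KK$ of rank greater than $r$,
$$\PP\big(\rank(BA_gB')\le r\mid\det A_g\ne0\big)\le3e^{-k^3}.$$
\end{lemma}

\begin{proof}
Reduce modulo $q\in[e^{k^3},2e^{k^3}]$. A nonzero determinant with entries in $S$ has norm at most $e^{O(k\log k)}$, so it stays nonzero. Fix a cyclic permutation of $S$, and obtain $X^{ij}$ from $X$ by applying it to the entry $(i,j)$. The law of $X^{ij}$ has bounded density with respect to that of $X$. Call $X$ \emph{good} if $X$ and all the $X^{ij}$ are invertible. By \eqref{bvw}, this has probability $1-o(1)$.

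Let $X$ be good and fix $i$. Then $X^{ij}X^{-1}=I+e_i\psi_j$, where $\psi_j$ is a nonzero multiple of row $j$ of $X^{-1}$. The commutator of $I+e_i\psi_l$ and $I+e_i\psi_j$ is
$$I+e_i\big(\psi_l(e_i)\psi_j-\psi_j(e_i)\psi_l\big).$$
Choose $l$ with $\psi_l(e_i)\ne0$. The functionals in parentheses, for $j\ne l$, form a basis of the annihilator of $e_i$. As $q$ is prime, these transvections generate a group containing all $I+ce_ie_j^T$ with $j\ne i$. Let $i$ vary and apply Halasi's theorem. Every element of $\mathrm{SL}_k(\FF_q)$ is then a word of length at most $D=k^{O(1)}$ in the matrices $X^{ij}X^{-1}$ and their inverses.

We pass from diameter to spectral gap in the usual way (compare \cite{DS}). Let $\pi$ be the left regular representation of $\mathrm{GL}_k(\FF_q)$, restricted to the orthogonal complement of the $\mathrm{SL}_k$-invariant functions. The $\mathrm{SL}_k$-orbit of a unit vector has mean zero, so some element of $\mathrm{SL}_k$ moves that vector by at least $1$. Apply this to $\pi(X)f$, where $\|f\|=1$ and $X$ is good. We get $\|\pi(X^{ij})f-\pi(X)f\|\ge1/D$ for some $i,j$. Let $z=\EE[\pi(X)f\mid\det X\ne0]$. One of the $k^2+1$ vectors $\pi(X)f,\pi(X^{ij})f$ is at distance at least $1/(2D)$ from $z$. Hence
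$$1-\|z\|^2=\EE\big[\|\pi(X)f-z\|^2\mid\det X\ne0\big]\ge c/(kD)^2.$$
The group has at most $q^{k^2}$ elements. So for some $g\le k^{O(1)}$, the conditional law of $A_g$ modulo $q$ is within $1/q$, in total variation, of a mixture of uniform measures on cosets of $\mathrm{SL}_k(\FF_q)$.

The lemma is trivial if $r+1=k$. Otherwise select $r+1$ independent rows of $B$ and $r+1$ independent columns of $B'$. Change basis in each span so that a maximal square submatrix whose determinant has least valuation becomes the identity. The resulting matrices $B_0,B_0'$ can be reduced modulo $q$ and keep full rank. The event in question forces $\det(B_0A_gB_0')=0$. If $M$ is uniform on a coset of $\mathrm{SL}_k(\FF_q)$, then $MB_0'$ is uniform among $k\times(r+1)$ matrices of full rank. So $B_0MB_0'$ is no more likely to be singular than a uniform square matrix, for which the probability is at most $2/q$.
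\end{proof}

\begin{proof}[Proof of Proposition \ref{long}]
Put $m=k^3g+2$, and call $g$ consecutive invertible factors a \emph{run}. By \eqref{bvw}, outside an event of probability $n2^{-k^3}$, any $k^3g$ consecutive factors among $X_1,\dots,X_n$ contain a run. By Lemma \ref{forget}, outside an event of probability $3n^3e^{-k^3}$, no product $X_i\cdots X_j$ with $j\le n$ and rank at most $r$ is split by a run into two products of rank greater than $r$. Outside both events, if $T_r\le n$, a shortest such product of rank at most $r$ has no run in its interior. It therefore has at most $m$ factors. Sum over its starting point.
\end{proof}

For Proposition \ref{short} we need some notation. For subspaces of $\KK^k$ put
$$\delta(U,V)=\dim U-\dim(U\cap V),\qquad d(U,V)=\max\{\delta(U,V),\delta(V,U)\}.$$
The function $\delta$ obeys the triangle inequality, and $\delta(MU,MV)\le\delta(U,V)=\delta(V^\perp,U^\perp)$ for any matrix $M$. Also $\delta(MV,W)=\delta(M^TW^\perp,V^\perp)$ is the codimension in $V$ of $\{v\in V:Mv\in W\}$.

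Write $\KK^J$ for the vectors supported in $J$. Call $I$ an \emph{information set} of $V$ if the projection $V\to\KK^I$ is bijective. With $x$ a row of $X$, let
$$\rho(V)=\max_y\PP(x+y\in V^\perp).$$
Conditioning on the coordinates outside an information set gives Odlyzko's bound $\rho(V)\le p^{\dim V}$ \cite{Od}.

Given an integer $\ell$, the \emph{spread} $\spr V$ is the largest $h$ for which there are $\ell$ disjoint sets $J$ of size $h$ such that $V$ projects onto each $\KK^J$. Passing to a subspace of codimension $c$ lowers the spread by at most $c$. Choosing such sets greedily shows that, for integers $h\ge1$,
\begin{equation}\label{greedy}
\spr V<h\quad\Longrightarrow\quad\delta(V,\KK^J)<h\ \text{ for some $J$ with }|J|<\ell h.
\end{equation}

Part (a) of the next lemma is a form of Hal\'asz's inequality \cite{Ha,FJZ}. Part (b) is the spanning rows argument of \cite{KKS}.

\begin{lemma}\label{tools}
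(a) We have $\rho(V)\le\gamma^{\spr V}$, where $\gamma=\gamma(\ell,\mu)\to0$ as $\ell\to\infty$.

(b) Let $V,W$ be fixed subspaces, let $\tau\le w=k-\dim W$, and put $V'=\{v\in V:Xv\in W\}$. Then
$$\PP\big(\dim V-\dim V'\le\tau,\ \rho(V')\le\theta\big)\le\binom w\tau\theta^{w-\tau}.$$
\end{lemma}

\begin{proof}
(a) Reduce $V$ and $y$ modulo a $q$ so large that the $\ell$ projections stay surjective. Let $\varphi$ be the characteristic function of $\mu$ on $\FF_q$. With $\xi$ uniform in the reduction of $V$, Fourier inversion and H\"older's inequality over the $\ell$ sets give
$$\PP(x+y\in V^\perp)\le\EE\prod_j|\varphi(\xi_j)|\le\Big(\frac1q\sum_{\lambda\in\FF_q}|\varphi(\lambda)|^\ell\Big)^{\spr V}.$$
For distinct $a,b\in S$ we have $|\varphi(\lambda)|^2\le1-c\sin^2(\pi\lambda(a-b)/q)$, where $c=4\mu(a)\mu(b)$. Letting $q\to\infty$, we may take $\gamma=\int_0^1(1-c\sin^2\pi u)^{\ell/2}du$.

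(b) Take the basis $z_1,\dots,z_w$ of $W^\perp$ that restricts to the standard basis on an information set $I$. Condition on the rows of $X$ outside $I$. The functionals $z_i^TX$ are then independent translates of random rows, and $V'$ is their common kernel in $V$. On the event in question, some $\tau$ of them already cut out $V'$. Given these, each of the others vanishes on that subspace with probability at most $\theta$.
\end{proof}

We also need the exponent for one matrix at speed $k^2$, which for signs is the one predicted in \cite{HKSS}, and we include a proof. It uses H\"older amplification as in Bourgain \cite{Bo} and a selection procedure in the manner of Kleitman and Winston \cite{KW}. Inequality \eqref{AB} is a relative of the inner product estimate of Rao and Yehudayoff \cite{RY}.

\begin{lemma}\label{single}
Uniformly in $s$, $\PP(\dim\ker X\ge s)\le p^{sk-o(k^2)}$.
\end{lemma}

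\begin{proof}
Fix $\varepsilon\in(0,1/4)$ and reduce modulo a large constant $q$, so that $S\subset\FF_q$. Let $e(x)=e^{2\pi ix/q}$ and define $\kappa$ by $p^{-\kappa}=q$. Write $\mu$ also for the product measure on $S^r$, and put $\hat f(\xi)=\EE_\mu f(x)e(\xi\cdot x)$. For an integer $h\ge\kappa$ define $u\in(1,2]$ by $2h(1-1/u)=\kappa$. We claim that if $h$ is a large constant, then for all $r$ and all $f:S^r\to\mathbb C$,
\begin{equation}\label{HY}
q^{-r}\sum_{\xi\in\FF_q^r}|\hat f(\xi)|^{2h}\le q^{-(1-\varepsilon)r}\|f\|_{L^u(\mu)}^{2h}.
\end{equation}
Since $u\le2h$, bounds on $L^u\to L^{2h}$ norms multiply under tensor products, by Minkowski's inequality \cite{Be}. So let $r=1$ and $\EE_\mu|f|=1$. Then $|\hat f|\le1\le\|f\|_u$. Let $\mathcal H$ be the entropy of the probability measure $\nu=|f|\mu$. By Jensen's inequality,
$$\log\|f\|_u^{2h}=\frac\kappa{u-1}\log\EE_\nu|f|^{u-1}\ge\kappa\,\EE_\nu\log|f|\ge\kappa\big(\log\tfrac1p-\mathcal H\big).$$
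This proves \eqref{HY} if $\mathcal H\le\varepsilon\log(1/p)$. Otherwise $\nu$ has two masses bounded below in terms of $\varepsilon$ and $\mu$. For all but at most one $\xi$, the corresponding terms of $\hat f(\xi)$ make an angle of at least $\pi/q$, and then $|\hat f(\xi)|\le1-c(\varepsilon,\mu,q)$. For large $h$ the left side of \eqref{HY} is thus at most $2/q\le q^{-(1-\varepsilon)}$, which proves the claim.

Let $M\in\mathrm{GL}_r(\FF_q)$ and $\beta=2|S|/q$. Call $a,b\in S^r$ \emph{adjacent} if $a^TM^{-1}b\in S$. Suppose that independent $a\sim\mu(\cdot\mid A)$ and $b\sim\mu(\cdot\mid B)$ are adjacent with probability at least $\beta$. We show that
\begin{equation}\label{AB}
\mu(A)\mu(B)\le p^{(1-2\varepsilon)r-4h^2}.
\end{equation}
Some value of $a^TM^{-1}b$ has probability at least $2/q$. So $|\EE\,e(a^TNb)|\ge1/q$ for some nonzero multiple $N$ of $M^{-1}$. Let $\varphi_A,\varphi_B$ be the characteristic functions of $a,b$, and let $\tilde b$ be an alternating sum of $2h$ independent copies of $b$. Then
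$$q^{-2h}\le\EE|\varphi_B(N^Ta)|^{2h}=\EE\,\varphi_A(N\tilde b).$$
By Jensen, Cauchy--Schwarz and Parseval,
$$q^{-4h^2}\le\big(\EE|\varphi_A(N\tilde b)|^h\big)^2\le q^{-r}\sum_\xi|\varphi_B(\xi)|^{4h}\sum_\xi|\varphi_A(\xi)|^{2h}\le q^{-(1-2\varepsilon)r}\big(\mu(A)\mu(B)\big)^{-\kappa}.$$
The last step is \eqref{HY} for $1_A/\mu(A)$ and $1_B/\mu(B)$. This gives \eqref{AB}.

Now suppose $X$ has rank exactly $r=k-s$ modulo $q$. Choose the position of an invertible $r\times r$ submatrix $M$, in at most $4^k$ ways, and condition on $M$. Let $a_1,\dots,a_s$ be the other rows restricted to its columns, and $b_1,\dots,b_s$ the other columns restricted to its rows. The remaining $s^2$ entries must equal $a_i^TM^{-1}b_j$. This has conditional probability at most $p^{s^2}$, and it requires every $a_i$ to be adjacent to every $b_j$.

Start with $B=S^r$. As long as the neighbours in $B$ of some $a_i$ have measure less than $\beta\mu(B)$, select that $i$ and replace $B$ by those neighbours. The set $B$ always contains the $b_j$, so $\mu(B)\ge(\min_S\mu)^k$. Hence at most $\varepsilon k$ indices are selected, if $q$ is large. The selected rows determine the final $B$. They also determine the set $A$ of vectors whose neighbours in $B$ have measure at least $\beta\mu(B)$. All unselected $a_i$ lie in $A$, all $b_j$ lie in $B$, and \eqref{AB} applies. Summing over the set of selected indices, for $s\ge\varepsilon k$ the probability of rank $r$ is at most
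$$8^kp^{s^2}p^{((1-2\varepsilon)r-4h^2)(s-\varepsilon k)}\le p^{sk-4\varepsilon k^2}.$$
The final bound is trivial for $s<\varepsilon k$. Reduction does not increase rank and $\varepsilon$ is arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{short}]
Fix $\varepsilon\in(0,1/2)$. We first show that
\begin{equation}\label{step}
\PP(\dim(V\cap\ker X)\ge s)\le p^{(1-\varepsilon)sk}\quad\text{if $\dim V\le(1-\varepsilon)k$ or $s\ge\varepsilon k$.}
\end{equation}
Put $\eta=\varepsilon/4$ and $N=V\cap\ker X$, and choose $\ell$ with $2\gamma^{\eta\varepsilon}\le p$. It suffices to prove $\PP(\dim N=s)\le2p^{(1-3\eta)sk}$ for $s\ge1$. Lemma \ref{single} covers $s>\eta k/\ell$. So let $s\le\eta k/\ell$ and $\dim V\le(1-\varepsilon)k$.

By Lemma \ref{tools} with $W=0$ and $\tau=\dim V$, the event $\spr N\ge\eta s$ has probability at most $2^k\gamma^{\eta s\varepsilon k}\le p^{sk}$. If $\dim N=s$ and $\spr N<\eta s$, then \eqref{greedy} gives a set $J$ of size $\ell s$ with $\dim(\KK^J\cap\ker X)\ge(1-\eta)s$. By Lemma \ref{tools}(b) for $\KK^J$ with $\tau=\ell s$, such a set exists with probability at most
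$$k^{2\ell s}p^{(1-\eta)s(k-\ell s)}\le p^{(1-3\eta)sk}.$$
This proves \eqref{step}.

Next consider at most $m+2$ adapted nonnegative integer variables $\xi_j$. A union bound over the ways of splitting $s$ into summands shows that
\begin{equation}\label{sum}
\PP(\xi_j\ge s\mid\text{past})\le\theta^s\text{ for all }j,s\quad\Longrightarrow\quad\PP\Big(\sum_j\xi_j\ge s\Big)\le((m+2)\theta)^s.
\end{equation}
For (b), apply the factors of $G$ to $V$ one at a time, let $\xi_j$ be the losses of dimension, and take $\varepsilon=1/20$. For (a), start from $\KK^k$, and set $\xi_j=0$ for any loss smaller than $\varepsilon k$ that starts from dimension above $(1-\varepsilon)k$. The ignored losses total at most $2\varepsilon k$, and \eqref{step} applies to the others. Now use \eqref{sum} and let $\varepsilon\to0$.
\end{proof}

\section*{\normalfont\hfil Proof of Theorem \ref{second}\hfil}

Now the entries are signs, $\KK=\QQ$ and $p=1/2$. Let $j=\lfloor k/2\rfloor$ and fix a perfect matching of $\{1,\dots,2j\}$. Suppose that matched columns of $X_1$ are equal and matched rows of $X_2$ are opposite. Then $X_1X_2$ is zero for even $k$ and has rank one for odd $k$. This event has probability $2^{-2jk}$. At least half of that probability remains if we also require different pairs to carry different columns of $X_1$, and the events for different matchings are then disjoint. There are $(2j-1)!!=k^{k/2}e^{O(k)}$ matchings. Considering the independent products $X_1X_2,\,X_3X_4,\dots$ gives the upper bounds in Theorem \ref{second}.

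Since $T_0\ge T_1$, the lower bounds follow from Proposition \ref{long} and the next estimate.

\begin{proposition}\label{sharp}
$\PP(T_1\le m)\le2^{-k^2}k^{k/2}e^{O(k)}$.
\end{proposition}

The proof takes three lemmas. Put
$$D(V)=-\log_2\rho(V)-\dim V\ge0,$$
and let $D_\tau(V)$ be the minimum of $D$ over subspaces of $V$ of codimension at most $\tau$. Let $v=\dim V$, $w=k-\dim W$ and $\tau\ge1$. Note that $v+D_\tau(V)\le k$. Lemma \ref{tools}(b), applied to $X$ and to $X^T$, gives
\begin{equation}\label{cost}
\log_2\PP(\delta(XV,W)\le\tau)\le-vw-\max\{wD_\tau(V),\,vD_\tau(W^\perp)\}+3\tau k.
\end{equation}
(The bound with $wD_\tau(V)$ is trivial when $\tau>w$, and the other when $\tau>v$.)

Call a subspace \emph{matched} if it has a basis of disjointly supported vectors of the forms $e_i$ and $e_i\pm e_j$. Equivalently, it is the graph of a $\{0,\pm1\}$-matrix $\QQ^I\to\QQ^{I^c}$ with at most one nonzero entry in each row and each column. Orthogonal complements of matched subspaces are matched. With $\bar a=\min(a,k-a)$, there are at most $2^k(3k)^{\bar a}$ matched subspaces of dimension $a$. Let $\mathcal P$ be the larger family of graphs in which only the columns are restricted. Then $|\mathcal P|=k^{O(k)}$.

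\begin{lemma}\label{inverse}
If $D_\tau(V)\le\Delta$, then $d(V,F)=O(\Delta+\tau)$ for some $F\in\mathcal P$ of the same dimension as $V$. If also $D_\tau(V^\perp)\le\Delta$, then $F$ can be taken matched.
\end{lemma}

\begin{proof}
Write $V$ as the graph of $L:\QQ^I\to\QQ^{I^c}$, where $I$ is any information set. First let $\tau=0$. With $M=L^T$, the hypothesis says that $\PP(Mx\in y+\{\pm1\}^I)\ge2^{-\Delta}$ for some $y$.

Fix $\ell$ with $\gamma\le1/4$. Take a maximal set $R$ of rows for which there are disjoint column sets $J_1,\dots,J_\ell$ with every $M_{R,J_i}$ invertible, and let $J=\bigcup J_i$. Lemma \ref{tools}(a) gives $2^{-\Delta}\le2^{|R|}4^{-|R|}$, so $|R|\le\Delta$. Given another row and an index $i$, subtract from that row the combination of rows in $R$ that clears its entries in $J_i$. If each of the $\ell$ resulting vectors had at least $\ell$ nonzero entries outside $J$, we could enlarge $R$. Hence $M=M_1+M_2+M_3$, where the rows of $M_1$ are combinations of rows in $R$, the matrix $M_2$ is supported on the columns $J$, and every row of $M_3$ has fewer than $\ell$ nonzero entries. On our event $(M_1+M_2)x$ takes at most $2^{(\ell+1)\Delta}$ values. So for some $y'$,
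$$\PP(M_3x\in y'+\{\pm1\}^I)\ge2^{-(\ell+2)\Delta}.$$

Call a row \emph{bad} unless it is $0$ or some $\pm e_j^T$. A bad row meets its constraint with probability at most $3/4$. So a maximal family of bad rows of $M_3$ with disjoint supports has $O(\Delta)$ members. Fix the coordinates of $x$ in these supports at values that do not decrease the probability, and delete those columns. Every bad row loses an entry, and no row becomes bad. After $\ell$ rounds no bad row is left. Thus $L$ differs by a matrix of rank $O(\Delta)$ from a $\{0,\pm1\}$-matrix $P$ with at most one nonzero entry in each column.

For general $\tau$, apply this to a subspace of $V$ attaining $D_\tau(V)$, with an information set $I'\subset I$. The $I^c\times I'$ block of its matrix differs from that of $L$ by rank at most $\tau$, and $|I\setminus I'|\le\tau$. So $\rank(L-P)=O(\Delta+\tau)$ for some $P$ of the same kind. This is the first assertion.

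The space $V^\perp$ is the graph of $-L^T$. The second hypothesis therefore gives a $\{0,\pm1\}$-matrix $P'$, with at most one nonzero entry in each row, such that $\rank(L-P')=O(\Delta+\tau)$. Let $P_0$ keep the entries where $P$ and $P'$ agree and be zero elsewhere. Its graph is matched. Suppose $P'-P_0$ has $h$ nonzero columns, and choose a nonzero entry in each. These entries lie in distinct rows. The corresponding $h\times h$ submatrix of $P'-P$ has no zero row, and has at most two nonzero entries in each column. Its rank is therefore at least $h/2$. Hence $\rank(P'-P_0)\le h=O(\Delta+\tau)$.
\end{proof}

Let $Y_1,Y_2,Y_3$ be copies of $X$ and let $G,H$ be short products, all independent. We shall study $HY_3Y_2Y_1G$. A \emph{frame} is a sequence $F=(F_0,F_1,F_2,F_3)$ of matched subspaces with $F_0=\QQ^k$ and $F_3=0$. Its \emph{type} is $(a,b)=(k-\dim F_1,\dim F_2)$, and its \emph{defect} is $\sum_{i=1}^3\delta(Y_iF_{i-1},F_i)$. Let $t^*\le3k$ be the least defect of any frame. Put
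$$\omega(F)=\omega(a,b)=2^{-k^2}k^{k/2-\bar a-\bar b}.$$
We have $\bar a+\bar b\le k/2+\min(a,b)$ and $k^{\min(a,b)}\le2^{ab+k}$. Together with the count of matched subspaces, this gives
\begin{equation}\label{weights}
2^{-k^2-ab}\le2^k\omega(a,b),\qquad\sum_F\omega(F)\le2^{-k^2}k^{k/2}e^{O(k)}.
\end{equation}
Since $ka+(k-a)(k-b)+bk=k^2+ab$, inequality \eqref{cost} shows that for $t\ge1$,
\begin{equation}\label{crude}
\PP(F\text{ has defect at most }t)\le2^{-k^2-ab+9tk}.
\end{equation}
This is enough when $t^*$ is bounded. For larger $t^*$ we must remove the loss $2^{9tk}$. The next lemma does so, provided we can find subspaces that fit the $Y_i$ much better than any frame does.

\begin{lemma}\label{chain}
There are absolute constants $c_0,C_0>0$ with the following property. Let $W_0,\dots,W_3$ be fixed subspaces such that $a=k-\dim W_1$ and $b=\dim W_2$ are at most $3k/4$. Put $s=k-\dim W_0+\dim W_3$. Then for $\tau\ge1$ and all $t\ge0$,
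$$\PP\big(t^*\ge t,\ \delta(Y_iW_{i-1},W_i)\le\tau\text{ for }i=1,2,3\big)\le2^{-k^2-ab+0.8sk+C_0\tau k-c_0tk}.$$
\end{lemma}

\begin{proof}
Apply \eqref{cost} to the three matrices. The three terms $vw$ add up to at least $k^2+ab-3sk/4$, which leaves $sk/20$ to spare. If $s>k/2$ this suffices, since we may assume $t\le3k$. Otherwise let $\Delta$ be the largest of $D_\tau(W_i)$ and $D_\tau(W_i^\perp)$ for $i=1,2$. Each of these occurs in \eqref{cost} with a coefficient of at least $k/4$, so we gain a further $\Delta k/4$. By Lemma \ref{inverse}, $W_1$ and $W_2$ are within $O(\Delta+\tau)$ of matched subspaces. On the event in question, these form a frame of defect $O(s+\Delta+\tau)$. So the event is empty unless $t=O(s+\Delta+\tau)$, and the bound follows.
\end{proof}

To find such subspaces, we show that almost all of the defect of a frame is carried by few coordinates.

\begin{lemma}\label{local}
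For every $\varepsilon\in(0,1)$ there are $L,\eta>0$ such that the following holds for large $k$. Let $t$ be an integer with $1/\varepsilon\le t\le\eta k$, let $h=\lceil\varepsilon t\rceil$, and let $0\le\sigma\le13h$ be an integer. Fix a frame $F$ with $a,b\le0.7k$ and subspaces $B_i\subset F_i$. Define
$$V_0=\im G+B_0,\qquad V_i=Y_iV_{i-1}+B_i\quad(i=1,2,3).$$
Outside an event of probability $\omega(F)e^{O(k)}$, if $F$ has defect at most $t$ and $\dim HV_3\le\sigma$, then some set $J$ with $|J|\le Lt$ satisfies
$$\delta(V_i,F_i+\QQ^J)\le\sigma+3h\qquad(0\le i\le3).$$
\end{lemma}

\begin{proof}
We work on the event that $F$ has defect at most $t$ and $\dim HV_3\le\sigma$. Then $\delta(V_i,F_i)\le t$ for all $i$, and in particular $\dim V_3\le t$. For $i=3,2,1$ in turn we find a set $J_i$ with $|J_i|\le L_it$ and
\begin{equation}\label{goal}
\delta(V_i,F_i+\QQ^{J_i})\le\sigma+(4-i)h.
\end{equation}
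Their union is the required $J$, as the case $i=0$ is trivial. Each step has its own large constant $\ell$, and $\eta$ is chosen last.

Let $i=3$. Consider a fixed $V$ with $\dim V\le t$, and suppose $\spr(XV)\le\spr V-s$ with $s\ge1$. By \eqref{greedy}, for some $I$ with $|I|\le\ell t$, the space $\{v\in V:Xv\in\QQ^I\}$ has codimension at most $\spr V-s$ in $V$. Its spread is thus at least $s$. By Lemma \ref{tools}, this has probability at most $4^k\gamma^{sk/2}\le\gamma^{sk/4}$. Now apply the factors of $H$ to $V_3$ one at a time, and use \eqref{sum} for the decreases of the spread. If $\spr V_3\ge\sigma+h$, the conditional probability that $\dim HV_3\le\sigma$ is at most $((m+2)\gamma^{k/4})^h$. For large $\ell$ this is below $2^{-9tk}$, so by \eqref{crude} and \eqref{weights} we may discard this case. If $\spr V_3<\sigma+h$, then \eqref{greedy} gives \eqref{goal}.

Let $i=2$ or $1$. Fix $J_{i+1}$, at the price of a factor $2^k$. Put
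$$W=F_{i+1}+\QQ^{J_{i+1}},\qquad V=V_i+F_i,\qquad V'=\{v\in V:Y_{i+1}v\in W\}.$$
The space $V$ does not depend on $Y_{i+1}$. The codimension of $V'$ in $V$ is at most $2t$. Moreover $\delta(F_i,V')\le t$ and $\delta(V_i,V')\le\sigma+(3-i)h$. Take an information set $I$ of $V'\cap F_i$ and let $V''=V'\cap\QQ^{I^c}$, so that $V'=(V'\cap F_i)\oplus V''$. If $\spr V''<h$, then \eqref{greedy} gives \eqref{goal}. Otherwise, exposing the coordinates outside $I$ first, we find
$$\rho(V')\le2^{-|I|}\rho(V'')\le2^{-(\dim F_i-t)_+}\gamma^h.$$
For small $\eta$ we have $k-\dim W-2t\ge k/5$. By Lemma \ref{tools}(b), given all matrices except $Y_{i+1}$, this case has probability at most
$$2^{-\dim F_i\,(k-\dim F_{i+1})+(L_{i+1}+4)tk}\gamma^{hk/5}.$$
Multiply by the bounds \eqref{cost}, with $\tau=t$, for the other two matrices $Y_j$. The result is at most $2^{-k^2-ab+(L_{i+1}+10)tk}\gamma^{\varepsilon tk/5}$. For large $\ell$ this is below $2^{-k^2-ab}$, so this case may also be discarded.
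\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
\emph{Step 1: choice of a central factor.} Attach an independent factor at each end of $A_m$. Both are invertible with probability at least $1/2$, so at the price of a factor $2$ we may restrict to that event. Suppose the product has rank at most one. Multiply from the right, and let $Y_2$ be the factor at which the corank first exceeds $2k/3$. It is not an end factor, so the product reads $HY_3Y_2Y_1G$. Fix its position, in at most $m$ ways. By Proposition \ref{short}(a), the probability that $Y_2Y_1G$ and $HY_3$ both have corank above $2k/3$ is at most $2^{-4k^2/3+o(k^2)}$. Put $U=\im(Y_1G)$ and $N=\ker(HY_3)$. It remains to bound the probability of
$$E=\{\rank(HY_3Y_2Y_1G)\le1,\ \dim U\ge k/3,\ \dim N\le2k/3\}.$$

Fix $\varepsilon\in(0,1)$ with $200(C_0+1)\varepsilon<c_0/2$. Take $L$ and $\eta$ from Lemma \ref{local}; we may decrease $\eta$ later. By \eqref{weights} and \eqref{crude}, the event $t^*<1/\varepsilon$ obeys the required bound.

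\emph{Step 2: the range $1/\varepsilon\le t^*\le\eta k$.} Fix $t$ in this range and a frame $F$. By \eqref{weights}, it suffices to prove
\begin{equation}\label{middle}
\PP(E,\ t^*=t,\ F\text{ has defect }t)\le\omega(F)e^{O(k)}.
\end{equation}
On this event $\delta(U,F_1)\le t$ and $\delta(F_2,N)\le t$, so we may assume $a,b\le0.7k$. Let $h=\lceil\varepsilon t\rceil\le2\varepsilon t$ and $N_i=\ker(HY_3\cdots Y_{i+1})$, with $N_3=\ker H$.

Apply Lemma \ref{local} to the transposed product and the frame $(F_3^\perp,\dots,F_0^\perp)$, which has the same defect and weight. Take $\sigma=1$ and all the added subspaces zero. The successive images are $N_3^\perp,\dots,N_0^\perp$. Passing to orthogonal complements, outside an exceptional event we obtain a set $J$ with $|J|\le Lt$ such that
$$B_i:=F_i\cap\QQ^{J^c}\quad\text{satisfies}\quad\delta(B_i,N_i)\le4h.$$
Fix $J$, in at most $2^k$ ways, and define the $V_i$ from these $B_i$. As $B_3=0$, we have $\dim HV_3\le1+12h\le13h$. A second application of Lemma \ref{local} gives $J'$ with $|J'|\le Lt$ and $\delta(V_i,F_i+\QQ^{J'})\le16h$. Fix $J'$ too. The exceptional events have total probability at most $\omega(F)e^{O(k)}$.

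Let $R_i$ be the union of $J\cup J'$ and the supports of those basis vectors of $F_i$ that meet $J\cup J'$. Let $\pi_i$ be the coordinate projection onto $\QQ^{R_i}$. Then $|R_i|\le4Lt$, $\pi_iB_i\subset B_i$ and $F_i+\QQ^{R_i}=B_i+\QQ^{R_i}$. Every $v$ in this last space has $v-\pi_iv\in B_i$. Consequently $V_i$ and $B_i+\pi_iV_i=B_i+\pi_iY_iV_{i-1}$ both contain $V_i\cap(B_i+\QQ^{R_i})$ with codimension at most $16h$. Define
$$W_0=V_0,\qquad W_i=B_i+\pi_iY_iW_{i-1}\quad(i=1,2,3).$$
By induction $d(W_i,V_i)\le16ih$. So with $\tau=100h$,
\begin{equation}\label{fit}
\delta(Y_iW_{i-1},W_i)\le\tau\quad(i=1,2,3),\qquad\dim HW_3\le\tau.
\end{equation}

We count the possible sequences $(W_i)$. The space $W_0=\im G+\QQ^{J^c}$ is determined by $G$. We have $W_{i-1}=B_{i-1}+(W_{i-1}\cap\QQ^{R_{i-1}})$. So $W_i$ is determined by $W_{i-1}$, the $R_i\times R_{i-1}$ block of $Y_i$, and the space $\pi_iY_iB_{i-1}$. The last of these is spanned by $|R_i|$ vectors in $\{0,\pm1,\pm2\}^{R_i}$. Given $G$, the sequence therefore belongs to a fixed list of at most $10^{48L^2t^2}$ sequences.

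Fix a member of the list. Its dimensions differ from those of $F$ by at most $4Lt$. So Lemma \ref{chain} applies if $\eta$ is small, and the value of $\omega$ changes by a factor of at most $k^{8Lt}$. Put $s_3=\dim W_3$ and $s_0=k-\dim W_0=\dim(\QQ^J\cap\ker G^T)$. Proposition \ref{short}(b) gives
$$\PP(\dim HW_3\le\tau)\le2^{-0.9(s_3-\tau)k},\qquad\EE\,2^{0.8s_0k}\le2.$$
Use Lemma \ref{chain} for the $Y_i$, sum over the list and over $J,J'$, and average over $G$. The probability that $t^*=t$ and \eqref{fit} holds for a listed sequence is at most
$$\omega(F)\,e^{O(k)}\,k^{8Lt}\,10^{48L^2t^2}\,2^{(C_0+1)\tau k-c_0tk}.$$
By the choice of $\varepsilon$, the last factor is at most $2^{-c_0tk/2}$. For small $\eta$ and large $k$, it absorbs the two factors before it. This proves \eqref{middle} and fixes $\eta$.

\emph{Step 3: the range $t^*>\eta k$.} Let $\zeta>0$ be a small constant and put $\Delta=\max\{D_1(U),D_1(N^\perp)\}$. The event $E$ requires $\delta(Y_2U,N)\le1$, and $U,N,Y_2$ are independent. By Proposition \ref{short}(a) and \eqref{cost},
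$$\PP(E,\ \Delta>\zeta k)\le\sum_{a,b\le2k/3}2^{-ak-bk-(k-a)(k-b)-\zeta k^2/3+o(k^2)}\le2^{-k^2}.$$
If $E$ holds and $\Delta\le\zeta k$, apply the first part of Lemma \ref{inverse} to $U$ and $N^\perp$. It gives $W_1,W_2$ with $W_1,W_2^\perp\in\mathcal P$, which have the dimensions of $U,N$ and are within $O(\zeta k)$ of them. Put $W_0=\im G$ and $W_3=\ker H$. Then $\delta(Y_iW_{i-1},W_i)=O(\zeta k)$ for $i=1,2,3$. Condition on $G,H$, apply Lemma \ref{chain}, and sum over $W_1,W_2$. Here $s=\dim\ker G+\dim\ker H$, so $\EE\,2^{0.8sk}\le2^{o(k^2)}$ by Proposition \ref{short}(a). Therefore
$$\PP(E,\ \Delta\le\zeta k,\ t^*>\eta k)\le|\mathcal P|^2\,2^{-k^2+O(\zeta k^2)-c_0\eta k^2+o(k^2)}.$$
This is at most $2^{-k^2}$ when $\zeta$ is small compared with $\eta$. All values of $t^*$ are now covered, which proves the proposition and Theorem \ref{second}.
\end{proof}

\end{document}
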